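\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Nearly Tight Bounds on the Price of an Adaptive Observer\\ in Output Feedback MPC of SISO Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive output feedback model predictive control (MPC) replaces the measured history by the state of an adaptive observer. We determine, up to logarithmic factors, how much noise tolerance this costs in the worst case. The plants are single-input single-output linear systems of order $n$ in observable canonical form, with polytopic parameter uncertainty, hard state and input constraints, and noise with a known componentwise bound. If any causal controller keeps the constraints at a noise level $\sigma^\star>0$, then an MPC driven by a least squares observer keeps them at level $\sigma^\star/\alpha$, and steers the state exponentially to a set proportional to the noise bound. The loss $\alpha$ is of order $\sqrt n$, apart from a logarithmic factor and a factor for the amplification of sensor noise. Neither persistent excitation nor a common stabilizing gain is needed. Conversely, on an explicit family of stable plants, every deterministic controller with $M$ bits of memory loses a factor $\Omega(\sqrt{n/\ln(M+n)})$. So does every controller with $M$ real states and a semialgebraic update of at most exponential complexity. Observers of higher degree nearly attain this trade-off. The proposed MPC problem is finite but exponentially large.
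\end{abstract}

\section{Introduction}

\noindent Model predictive control (MPC) of an uncertain plant with unmeasured states is usually organized in two stages. An adaptive observer condenses the input-output history into a fixed number of variables, and an optimization routine selects the input from those variables. Hard constraints must hold for every plant that the controller cannot rule out, so whatever the observer forgets may have to be paid for in conservatism. If the constraints can be kept at all, can they be kept in this way? How much is lost? Would a better observer lose less?

Dey, Dhar and Bhasin \cite{ddb} combined a recursive least squares (RLS) observer with tube MPC and proved recursive feasibility. Disturbances and stability were treated in \cite{db25}, and the need for a common quadratically stabilizing gain was removed in \cite{db26}. These designs begin by tightening the constraints against the whole prior uncertainty, and their guarantees presuppose that the resulting problem is feasible. With measured states, parameter sets are updated online in \cite{lca,lck}, and such updates are anticipated in \cite{pis}. Soft state constraints are used in \cite{koh}. These works do not bound the distance between their feasibility conditions and those of the best causal controller.

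The best controller may use the set of all parameters and states consistent with the data \cite{br}, whose description can grow without bound. For quadratic criteria, finite-dimensional substitutes exist with measured states \cite{ran} or finitely many models \cite{kr}. For a peak criterion, a scalar problem is solved in \cite{ho}. Separation under constraints is studied for known plants in \cite{hou}. In estimation, discarding uninformative samples is an old idea \cite{fh} that remains active \cite{lss}. The closest quantitative result is due to Woodruff and Yasuda \cite{wy}. They approximate a stream of slabs in $\mathbb R^n$ within a factor of about $\sqrt n$ using about $n^2$ numbers, and show that this is nearly optimal for answering geometric queries.

In this paper, we establish such a trade-off for closed-loop constraint satisfaction. We consider single-input single-output (SISO) plants in observable canonical form with componentwise bounded noise. Theorem \ref{upper} gives an MPC that is feasible at all times whenever some causal controller can keep the constraints under $\alpha$ times more noise. Here
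\[
\alpha=O\big((1+\nu\bar a)\sqrt{n/r}\,(\ln 3n\kappa)^{1/2r}\big),
\]
where $2r\le 2n$ is the degree of the observer's cost function, $\nu\bar a$ measures the amplification of sensor noise, and $\kappa$ is the ratio of prior prediction uncertainty to noise. The case $r=1$ is RLS with a dead zone. Theorem \ref{lower} gives plants on which no controller of polynomial size, in the sense of Section II, improves on this case by more than a factor $O(\ln n)$. These plants are stable, but have one pole exponentially close to $1$.

Neither theorem follows from the geometric result alone. For the upper bound, accuracy at each instant does not by itself preserve feasibility. We arrange that every transition of the observer can be imitated by a noisier plant. For the lower bound, the controller influences its own data, is never asked a query, and can even store information in the plant. We construct a plant on which forgetting forces a persistent offset in the input. Our concern is with information, and we make no claim that the MPC can be computed efficiently.

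\textit{Notations:} $\mathbb I_g^h\triangleq\{g,\dots,h\}$, $\oplus$ is the Minkowski sum, $x^{(i)}$ is the $i$th entry of $x$, and $\|x\|_Q^2\triangleq x^\top Qx$. Signals vanish at negative times. The exponent $1/2r$ means $1/(2r)$. The letter $C$ denotes absolute constants that may differ between occurrences.

\section{Problem Formulation}

The plant and its constraints are
\begin{align}
&x_{t+1}=Ax_t+bu_t+w_t,\quad y_t=cx_t+v_t,\label{sys}\\
&x_t\in\mathcal X\subset\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R\quad\forall t\in\mathbb I_0^\infty.\label{con}
\end{align}
As in \cite{ddb}, the realization is the observable canonical one:
\[
A=F+ac,\quad c=[1\;0\;\cdots\;0],\quad Fx=(x^{(2)},\dots,x^{(n)},0).
\]
The constant parameter $p\triangleq(a,b)\in\Pi$ and the initial state $x_0\in\mathcal X_0$ are unknown. Fix $\nu\in(0,1]$. The noise has \emph{level} $\sigma$ if $\|w_t\|_\infty\le\sigma$ and $|v_t|\le\nu\sigma$ for all $t$.

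A \emph{controller} is any sequence of maps $(y_0,\dots,y_t)\mapsto u_t$. It \emph{tolerates} $\sigma$ if \eqref{con} holds for all $p\in\Pi$, all $x_0\in\mathcal X_0$ and all noise of level $\sigma$.

\begin{assu}\label{A1}
$\Pi,\mathcal X_0,\mathcal X,\mathcal U$ are known nonempty compact convex polytopes, with $0\in\mathcal X$ and $0\in\mathcal U$.
\end{assu}
\begin{assu}\label{A2}
Some controller tolerates a given level $\sigma^\star>0$.
\end{assu}

The design will use the number $\sigma^\star$, but not the controller in Assumption \ref{A2}. A controller that tolerates $\sigma^\star/\alpha$ is said to achieve the \emph{loss} $\alpha$.

\begin{remark}
Assumption \ref{A2} allows large uncertainty. Take $n=b=1$, $|a|\le\bar a$, $\mathcal X_0=\{1\}$, and the constraints $|x|\le\bar a+1$, $|u|\le(\bar a+1)^2$. The law $u_0=0$, $u_t=-y_1y_t$ tolerates $1/4$, because $|y_1-a|\le1/2$ and $|x_{t+1}|\le|x_t|/2+(\bar a+3/2)/4$ for $t\ge1$. For $\bar a\ge1$ there is no common stabilizing gain, and tightening $\mathcal X$ by the prior model error over $\mathcal X$ and by the noise leaves the empty set.
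\end{remark}

To measure memory, write a controller as
\begin{equation}\label{ctrl}
(m_{t+1},u_t)=\Phi_t(m_t,y_t),\qquad m_0\text{ fixed}.
\end{equation}
The maps $\Phi_t$ may be partial, provided they are defined along all runs at the tolerated level. We say that the controller has \emph{size} $M$ in either of two cases.
\begin{itemize}
\item \emph{Digital:} $m_t\in\{0,1\}^M$, and the $\Phi_t$ are arbitrary.
\item \emph{Algebraic:} $m_t\in\mathbb R^M$, and the graph of each $\Phi_t$ is a Boolean combination of at most $2^M$ polynomial inequalities of degree at most $2^M$.
\end{itemize}

Let $\bar a$ and $\bar b$ be the maxima of $\|a\|_\infty$ and $\|b\|_\infty$ on $\Pi$. With maxima over $\Pi\times\mathcal X\times\mathcal U$, put
\[
H\triangleq\sigma^\star+\max(|cx|+|u|),\quad L\triangleq\sigma^\star+\max\|Ax+bu\|_\infty.
\]
Let $\phi_t\triangleq(y_{t-1},\dots,y_{t-n},u_{t-1},\dots,u_{t-n})$. Choose $\kappa\ge1$ such that
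\begin{equation}\label{kap}
|\phi_t^\top(p'-p'')|\le\kappa n\sigma^\star\quad\forall p',p''\in\Pi,\ t\ge n,
\end{equation}
on every trajectory from $\Pi\times\mathcal X_0$ that has noise of level $\sigma^\star$ and obeys \eqref{con} before time $t$. One may always take $\kappa=1+H\max\|p'-p''\|_1/(n\sigma^\star)$.

\section{Adaptive Observer with Nested Parameter Sets}

Fix $r\in\mathbb I_1^n$ and define
\begin{equation}\label{const}
\begin{gathered}
D\triangleq\tbinom{2n+r-1}{r},\quad E\triangleq2\cdot20^rD,\quad B\triangleq(3\kappa)^{2r},\\
k_*\triangleq\lceil2E\ln(EB)\rceil,\quad K\triangleq n+k_*,\quad\eta\triangleq\sigma^\star/3,\\
\alpha\triangleq6(2+\nu\bar a)K^{1/2r},\quad\epsilon\triangleq\frac{2\sigma^\star}{\alpha},\quad\delta\triangleq\frac{\nu\epsilon}{1+\bar b}.
\end{gathered}
\end{equation}
Since $K\ge20^r$, these constants satisfy
\begin{equation}\label{small}
(2+\nu\bar a)\epsilon=\eta K^{-1/2r}\le\eta/2.
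\end{equation}

As in \cite{db26}, the initial state is estimated along with the parameter. For a candidate $\theta=(a,b,x_0)\in\Theta\triangleq\Pi\times\mathcal X_0$, the state estimate and the normalized output error are
\begin{gather}
\hat x_0(\theta)=x_0,\quad\hat x_{t+1}(\theta)=F\hat x_t(\theta)+ay_t+bu_t,\label{xhat}\\
e_t(\theta)\triangleq(y_t-c\hat x_t(\theta))/n_t,\nonumber
\end{gather}
where $n_0\triangleq\nu/(2+\nu\bar a)$ and $n_t\triangleq\min(t,n)$ for $t\ge1$. Since $F^n=0$, we have $c\hat x_t(\theta)=\phi_t^\top p$ for $t\ge n$.

The observer keeps a polynomial $V_t$ and a counter $k_t$, starting from $V_{-1}=0$ and $k_{-1}=0$. Its parameter set is
\[
\Theta_t\triangleq\{\theta\in\Theta\mid V_t(\theta)\le\eta^{2r}\}.
\]
Time $t$ is an \emph{update} if $|e_t(\theta)|>\eta$ for some $\theta\in\Theta_{t-1}$. The adaptive law is
\begin{equation}\label{law}
(V_t,k_t)=\begin{cases}(V_{t-1}+e_t^{2r},\,k_{t-1}+1)&\text{at an update},\\(V_{t-1},\,k_{t-1})&\text{otherwise}.\end{cases}
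\end{equation}
For $r=1$, this is RLS in information form, with a dead zone and no forgetting. For arbitrary data, \eqref{law} gives
\begin{equation}\label{nest}
\Theta_t\subseteq\Theta_{t-1},\qquad|e_t(\theta)|\le\eta\quad\forall\theta\in\Theta_t.
\end{equation}
The \emph{observer state} is $\zeta_t\triangleq(\min(t,n),k_t,V_t,y_t,\phi_t)$. It determines $\hat x_t(\cdot)$ and obeys a recursion
\[
\zeta_0=f_0(y_0),\qquad\zeta_{t+1}=f(\zeta_t,u_t,y_{t+1}).
\]

The next proof combines the determinant argument for online leverage scores, as used in \cite{wy}, with the tensor power device used in \cite{alon}.

\begin{lemma}\label{count}
Suppose the data up to time $t$ come from \eqref{sys} with true value $\theta^\circ=(p,x_0)\in\Theta$ and noise of level $\epsilon$, and \eqref{con} holds before time $t$. Then $k_t<K$ and $\theta^\circ\in\Theta_t$.
\end{lemma}
\begin{proof}
The error $\tilde x_\tau\triangleq x_\tau-\hat x_\tau(\theta^\circ)$ satisfies
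\begin{equation}\label{err}
\tilde x_0=0,\qquad\tilde x_{\tau+1}=F\tilde x_\tau+w_\tau-av_\tau.
\end{equation}
Thus $|c\tilde x_\tau|\le\min(\tau,n)(1+\nu\bar a)\epsilon$. Since $e_\tau(\theta^\circ)=(c\tilde x_\tau+v_\tau)/n_\tau$, \eqref{small} yields
\begin{equation}\label{true}
|e_\tau(\theta^\circ)|\le\eta K^{-1/2r}\le\eta/2\quad\forall\tau\in\mathbb I_0^t.
\end{equation}
Hence $k_t<K$ implies $\theta^\circ\in\Theta_t$.

Suppose $k_t\ge K$. Then there are updates $n\le t_1<\dots<t_{k_*}\le t$. Choose $\theta_i\in\Theta_{t_i-1}$ with $|e_{t_i}(\theta_i)|>\eta$, let $p_i$ be its parameter part, and set
\[
\ell_{ji}\triangleq\frac{\phi_{t_j}^\top(p_i-p)}{n\eta}=\frac{e_{t_j}(\theta^\circ)-e_{t_j}(\theta_i)}{\eta}.
\]
By \eqref{kap}, \eqref{true} and Minkowski's inequality,
\begin{equation}\label{ell}
|\ell_{ji}|\le3\kappa,\quad|\ell_{ii}|\ge\tfrac12,\quad\textstyle\sum_{j<i}\ell_{ji}^{2r}\le4^r.
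\end{equation}
The last bound uses $V_{t_i-1}(\theta_i)\le\eta^{2r}$ and $i\le K$.

The symmetric tensors $\psi_j\triangleq\phi_{t_j}^{\otimes r}$ span a space of dimension at most $D$. That space contains vectors $z_i$ with $\psi_j^\top z_i=\ell_{ji}^r$ for all $j$. On it, define the positive definite operators
\[
G_0\triangleq\frac1{k_*B}\sum_{j=1}^{k_*}\psi_j\psi_j^\top,\qquad G_i\triangleq G_{i-1}+\psi_i\psi_i^\top.
\]
From \eqref{ell}, $z_i^\top G_{i-1}z_i\le1+4^r$. The Cauchy--Schwarz inequality then gives
\[
\frac{\det G_i}{\det G_{i-1}}=1+\psi_i^\top G_{i-1}^{-1}\psi_i\ge1+\frac{4^{-r}}{1+4^r}\ge1+20^{-r}.
\]
Since $G_{k_*}=(1+k_*B)G_0$, we obtain $(1+20^{-r})^{k_*}\le(1+k_*B)^D$, and so $k_*\le E\ln(1+k_*B)$. But $EB\ge720$, so
\[
1+k_*B\le1+3EB\ln(EB)<(EB)^2.
\]
Therefore $k_*<2E\ln(EB)$, contradicting \eqref{const}.
\end{proof}

\section{Adaptive Output Feedback MPC}

The constrained optimal control problem (COCP) will predict the entire observer state, so that future learning can be used to keep the constraints.

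\subsection{Sets for the state estimation errors}
Let $\mathbb W_0\triangleq\{0\}$ and $\mathbb W_{t+1}\triangleq F\mathbb W_t\oplus[-\eta,\eta]^n$. The set $\mathbb W_t$ is a box whose $i$th half-width is $\min(t,n+1-i)\eta$. Define $\mathcal I(\zeta_t)$ as the set of pairs $(p,x)$ for which some $\theta=(p,x_0)\in\Theta_t$ satisfies
\begin{equation}\label{info}
x-\hat x_t(\theta)\in\mathbb W_t,\qquad|y_t-cx|\le\nu\eta.
\end{equation}
This set is large enough for noise of level $\epsilon$, and its evolution can be explained by noise of level $\sigma^\star$.

\begin{lemma}\label{sim}
(a) Under the hypotheses of Lemma \ref{count}, $(p,x_t)\in\mathcal I(\zeta_t)$.

(b) Let the data be arbitrary, and let $|u-u_t|\le\delta$. For every $(p,x^+)\in\mathcal I(\zeta_{t+1})$, there are $(p,x)\in\mathcal I(\zeta_t)$ and $w$ with $\|w\|_\infty\le\sigma^\star$ such that $x^+=Ax+bu+w$.
\end{lemma}
\begin{proof}
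Part (a) follows from Lemma \ref{count}, \eqref{small} and \eqref{err}.

For (b), write $x^+=\hat x_{t+1}(\theta)+F\tilde x+w'$ with $\theta\in\Theta_{t+1}$, $\tilde x\in\mathbb W_t$ and $\|w'\|_\infty\le\eta$. By \eqref{nest}, $\theta\in\Theta_t$ and $|e_t(\theta)|\le\eta$. If $t\ge1$, replace the first entry of $\tilde x$ by $n_te_t(\theta)$. This leaves $F\tilde x$ unchanged and keeps $\tilde x\in\mathbb W_t$.

Put $x\triangleq\hat x_t(\theta)+\tilde x$. Then $cx=y_t$ if $t\ge1$, and $|y_0-cx|\le n_0\eta$ if $t=0$. In both cases $(p,x)\in\mathcal I(\zeta_t)$. By \eqref{xhat},
\[
x^+-Ax-bu=w'+a(y_t-cx)+b(u_t-u).
\]
Each of the three terms has norm at most $\eta$, because $\bar an_0\le1$ and $\bar b\delta\le\eta$.
\end{proof}

\subsection{Sets for the predicted observer states}
The observer will receive outputs in $\delta\mathbb Z$ and inputs in $\mathcal U_\delta\triangleq\mathcal U\cap\delta\mathbb Z$. Call an observer state $\zeta$ \emph{plausible} if its counter is at most $K$ and $\mathcal I(\zeta)\ne\emptyset$. Let $\mathcal N_0$ and $\mathcal N(\zeta,u)$ consist of the plausible states of the form $f_0(y)$ and $f(\zeta,u,y)$, respectively, with $y\in\delta\mathbb Z$. Both sets are finite, since \eqref{info} bounds $y$.

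Let $\mathcal Z_0$ consist of the plausible states that satisfy $\mathcal I(\zeta)\subseteq\Pi\times\mathcal X$ and are produced by some data with inputs in $\mathcal U_\delta$ and outputs in $\delta\mathbb Z\cap[-H,H]$. For such a state, $V_t$ is determined by the first $n$ samples together with the sums, over updates $\tau\ge n$, of the monomials of degree $2r$ in $(y_\tau,\phi_\tau)/\delta$. These sums are $\binom{2n+2r}{2r}$ integers of modulus at most $K(H/\delta)^{2r}\le(H/\delta)^{4r}$. Consequently,
\begin{equation}\label{bits}
\ln|\mathcal Z_0\times\mathcal U_\delta|\le Cr\tbinom{2n+2r}{2r}\ln(H/\delta).
\end{equation}

\subsection{Characterization of the terminal set}
We use the standard safety iteration on a finite abstraction (see, e.g., \cite{rwr}):
\begin{equation}\label{iter}
\mathcal Z_{j+1}\triangleq\{\zeta\in\mathcal Z_j\mid\exists u\in\mathcal U_\delta:\ \mathcal N(\zeta,u)\subseteq\mathcal Z_j\}.
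\end{equation}
It becomes stationary after finitely many steps, at a set $\mathcal Z_\infty$. For $\zeta\in\mathcal Z_0$,
\begin{equation}\label{fix}
\zeta\in\mathcal Z_\infty\iff\exists u\in\mathcal U_\delta:\ \mathcal N(\zeta,u)\subseteq\mathcal Z_\infty.
\end{equation}

\begin{lemma}\label{init}
Under Assumptions \ref{A1} and \ref{A2}, $\mathcal N_0\subseteq\mathcal Z_\infty$.
\end{lemma}
\begin{proof}
Call $I\subseteq\Pi\times\mathbb R^n$ \emph{viable} if some controller that ignores $y_0$ ensures \eqref{con} for all $(p,x_0)\in I$ and all noise of level $\sigma^\star$. Let $\mathcal V$ be the set of $\zeta\in\mathcal Z_0$ for which $\mathcal I(\zeta)$ is viable. Note that if $\mathcal I(\zeta)$ is nonempty and viable, then it lies in $\Pi\times\mathcal X$, and \eqref{info} bounds the current output by $H$.

Let $\zeta=f_0(y)\in\mathcal N_0$. Every $(p,x)\in\mathcal I(\zeta)$ has $x\in\mathcal X_0$ and $|y-cx|\le\nu\sigma^\star$. The controller of Assumption \ref{A2}, with its first measurement frozen at $y$, shows that $\mathcal I(\zeta)$ is viable. Thus $\mathcal N_0\subseteq\mathcal V$.

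Now let $\zeta\in\mathcal V$, and take a controller that certifies viability. Round its first input $u\in\mathcal U$ toward zero to obtain $u'\in\mathcal U_\delta$. Let $\zeta^+=f(\zeta,u',y)\in\mathcal N(\zeta,u')$. By Lemma \ref{sim}(b) and \eqref{info}, every pair in $\mathcal I(\zeta^+)$ can be reached from $\mathcal I(\zeta)$ under the input $u$, and can produce the measurement $y$, with noise of level $\sigma^\star$. Freezing $y_1=y$ in the controller and shifting time by one step shows that $\mathcal I(\zeta^+)$ is viable. Hence $\mathcal N(\zeta,u')\subseteq\mathcal V$. Induction in \eqref{iter} gives $\mathcal V\subseteq\mathcal Z_j$ for all $j$.
\end{proof}

\subsection{Reformulated COCP}
Fix a horizon $N\ge1$ and weights $Q\succ0$, $R>0$. The decision variables are tube sections $S_{i|t}\subseteq\mathcal Z_0$ and maps $\mu_{i|t}:S_{i|t}\to\mathcal U_\delta$. With $\max\emptyset\triangleq0$, the COCP is
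\begin{align*}
\mathbb{OP}:\ &\min\sum_{i=0}^{N-1}\ \max_{\substack{\zeta\in S_{i|t}\\(p,x)\in\mathcal I(\zeta)}}\big(\|x\|_Q^2+R\,\mu_{i|t}(\zeta)^2\big)\\
&\text{subject to }S_{0|t}=\{\zeta_t\},\quad S_{N|t}\subseteq\mathcal Z_\infty,\\
&\mathcal N(\zeta,\mu_{i|t}(\zeta))\subseteq S_{i+1|t}\quad\forall\zeta\in S_{i|t},\ i\in\mathbb I_0^{N-1}.
\end{align*}
As in \cite{ddb}, there are two tubes: the sections $S_{i|t}$ enclose the observer, and their images under $\mathcal I$ enclose the plant.

To obtain convergence, we rescale the signals by the zooming method of \cite{bl}. For a known noise level $\sigma\le\sigma^\star/\alpha$, put
\begin{equation}\label{zoom}
\lambda\triangleq\frac{2L}{2L+\epsilon},\qquad s_t\triangleq\max\{\lambda^t,\ \alpha\sigma/\sigma^\star\}.
\end{equation}

\medskip\noindent\textbf{Algorithm 1.} \textit{Offline:} compute \eqref{const} and $\mathcal Z_\infty$. \textit{Online,} for each $t\ge0$:
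\begin{itemize}
\item Round $y_t/s_t$ to a nearest point $\bar y_t\in\delta\mathbb Z$.
\item Set $\zeta_t=f(\zeta_{t-1},\bar u_{t-1},\bar y_t)$, or $\zeta_0=f_0(\bar y_0)$ if $t=0$.
\item Solve $\mathbb{OP}$, breaking ties by a fixed rule.
\item Set $\bar u_t=\mu_{0|t}(\zeta_t)$ and apply $u_t=s_t\bar u_t$.
\end{itemize}

\subsection{Recursive feasibility and convergence}

\begin{theo}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold, let $r\in\mathbb I_1^n$, and run Algorithm 1 with $\sigma\in[0,\sigma^\star/\alpha]$. For every $p\in\Pi$, every $x_0\in\mathcal X_0$ and all noise of level $\sigma$, $\mathbb{OP}$ is feasible at all times and
\[
x_t\in s_t\mathcal X\subseteq\mathcal X,\quad u_t\in s_t\mathcal U\subseteq\mathcal U\quad\forall t\in\mathbb I_0^\infty.
\]
The algorithm is a digital controller whose loss and size satisfy
\begin{align}
\alpha&\le C(1+\nu\bar a)\sqrt{n/r}\,(\ln3n\kappa)^{1/2r},\label{alpha}\\
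M&\le Cr\tbinom{2n+2r}{2r}\ln(H/\delta).\label{M}
\end{align}
\end{theo}
\begin{proof}
By \eqref{fix}, $\mathbb{OP}$ is feasible whenever $\zeta_t\in\mathcal Z_\infty$: take $S_{i|t}=\mathcal Z_\infty$ for $i\ge1$. Backward induction with \eqref{fix} also shows that every section of a feasible tube lies in $\mathcal Z_\infty$.

Let $\bar x_t\triangleq x_t/s_t$, so that $\bar x_0=x_0$. The signals $(\bar x,\bar u,\bar y)$ satisfy \eqref{sys} with noise $(\bar w,\bar v)$, where
\begin{gather*}
\bar w_t=\Big(\frac{s_t}{s_{t+1}}-1\Big)(A\bar x_t+b\bar u_t)+\frac{w_t}{s_{t+1}},\\
|\bar v_t|\le\nu\sigma/s_t+\delta/2.
\end{gather*}
By \eqref{zoom}, $\sigma/s_t\le\epsilon/2$ and $0\le s_t/s_{t+1}-1\le\epsilon/(2L)$. Thus $|\bar v_t|\le\nu\epsilon$. Moreover, $\|\bar w_t\|_\infty\le\epsilon$ whenever $(\bar x_t,\bar u_t)\in\mathcal X\times\mathcal U$.

Suppose that $\mathbb{OP}$ is feasible and $(\bar x_\tau,\bar u_\tau)\in\mathcal X\times\mathcal U$ for all $\tau<t$. Lemmas \ref{count} and \ref{sim}(a), applied to the scaled signals, show that $\zeta_t$ is plausible and $(p,\bar x_t)\in\mathcal I(\zeta_t)$. If $t=0$, then $\zeta_0\in\mathcal Z_\infty$ by Lemma \ref{init}. Otherwise,
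\[
\zeta_t\in\mathcal N(\zeta_{t-1},\bar u_{t-1})\subseteq S_{1|t-1}\subseteq\mathcal Z_\infty.
\]
Hence $\mathbb{OP}$ is feasible at $t$ and $(\bar x_t,\bar u_t)\in\mathcal X\times\mathcal U$. This completes the induction.

The memory is $(\zeta_{t-1},\bar u_{t-1})$, so \eqref{bits} gives \eqref{M}. Finally, $n\le D\le(9n/r)^r$ and $\ln(EB)\le Cr\ln3n\kappa$. Therefore $K\le Cr(180n/r)^r\ln3n\kappa$, which gives \eqref{alpha}.
\end{proof}

\begin{coro}
Under Assumptions \ref{A1} and \ref{A2}, if the actual plant is noise-free, then Algorithm 1 with $r=1$ and $\sigma=0$ gives $(x_t,u_t)\in\lambda^t(\mathcal X\times\mathcal U)$ from all of $\Pi\times\mathcal X_0$.
\end{coro}

\begin{remark}
The loss affects only the noise level. The sets $\Pi$, $\mathcal X_0$, $\mathcal X$ and $\mathcal U$ are those of the benchmark controller. Also, Assumption \ref{A2} enters only through $\mathcal N_0\subseteq\mathcal Z_\infty$, so this inclusion is a finite test for any trial value $\sigma^\star$. If it fails, no controller tolerates $\sigma^\star$. If it holds, Algorithm 1 tolerates $\sigma^\star/\alpha$.
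\end{remark}

\section{A Worst-Case Example}

Let $n\ge5$, $d\triangleq n-3$, $T\triangleq(8n)^n$ and $\rho\triangleq1-1/T$. Identify $g\in\mathbb R^d$ with the polynomial $g(z)=\sum_{i=1}^dg^{(i)}z^{i+1}$, and define
\[
\mathcal G\triangleq\{g\mid|\mathrm{Re}\,g(z)|,|\mathrm{Im}\,g(z)|\le\tfrac18\text{ whenever }z^{8n}=1\}.
\]
For $g\in\mathcal G$, Bernstein's inequality shows that the maximum $\bar g$ of $|g|$ on the unit circle satisfies $\bar g\le\sqrt2/8+\pi\bar g/8$. Hence $\|g\|_2\le\bar g\le1/2$. Let $\Pi$ be the image of the polytope $\mathcal G$ under the affine map given by
\begin{equation}\label{ex}
\begin{aligned}
1-\textstyle\sum_ia^{(i)}z^i&=(1-\rho z)(1-g(z)),\\
\textstyle\sum_ib^{(i)}z^i&=z^2(1-g(z)).
\end{aligned}
\end{equation}
Every $A$ is Schur stable, and $\bar a,\bar b\le1$. Take $\nu=1$, $\mathcal X_0=\{0\}$, $\sigma^\star=1/n$, and the box constraints
\begin{equation}\label{box}
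\begin{gathered}
|x^{(1)}|\le9T,\qquad x^{(2)}\ge-4,\\
\|x\|_\infty\le10nT,\qquad|u|\le2n.
\end{gathered}
\end{equation}

Write $\chi_t\triangleq x_t^{(1)}$ and introduce
\begin{gather*}
h_t\triangleq\chi_t-\rho\chi_{t-1}-u_{t-2},\quad\varphi_t\triangleq(h_t,\dots,h_{t-d+1}),\\
\omega_t\triangleq\textstyle\sum_{i=1}^nw_{t-i}^{(i)},\quad\Delta_t\triangleq u_t+h_{t+2}.
\end{gather*}
The canonical form gives $\chi_t=\sum_i(a^{(i)}\chi_{t-i}+b^{(i)}u_{t-i})+\omega_t$. Since $a^{(1)}=\rho$ and $b^{(1)}=0$, it follows from \eqref{ex} that, for $t\ge-1$,
\begin{equation}\label{stock}
\begin{gathered}
h_{t+2}=g^\top\varphi_t+\omega_{t+2},\\
\chi_{t+2}=\rho\chi_{t+1}+\Delta_t,\qquad x_{t+1}^{(2)}=\Delta_t-w_{t+1}^{(1)}.
\end{gathered}
\end{equation}
One may read $-h$ as an autoregressive demand that the order $u$ must nearly cover. The surplus $\Delta$ accumulates in a slowly leaking store $\chi$ of finite capacity.

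\subsection{A controller with unlimited memory}

\begin{lemma}\label{bench}
The example satisfies Assumptions \ref{A1} and \ref{A2}, and \eqref{kap} holds with $\kappa=4n$.
\end{lemma}
\begin{proof}
At level $1/n$ we have $|\omega_t|\le1$. Define $h'_t$ and $\varphi'_t$ like $h_t$ and $\varphi_t$, with $y$ in place of $\chi$. Then $|h'_t-h_t|\le2/n$, and
\begin{equation}\label{res}
|h'_t-g^\top\varphi'_{t-2}|\le1+(1+\sqrt n/2)\,2/n\le2.
\end{equation}
For $k\ge1$, the polynomial $g(z)^k$ has at most $kn$ nonzero coefficients, with $2$-norm at most $2^{-k}$. The coefficients of $1/(1-g)$ therefore have $1$-norm at most
\[
1+\textstyle\sum_{k\ge1}\sqrt{kn}\,2^{-k}\le1+\sqrt{2n}\le2\sqrt n.
\]
Whatever the inputs, \eqref{res} gives $|h'_t|\le4\sqrt n$ and $\|\varphi'_t\|_2\le4n$. For each $\hat g\in\mathcal G$ and its image $\hat p\in\Pi$, we have $y_t-\phi_t^\top\hat p=h'_t-\hat g^\top\varphi'_{t-2}$. This proves \eqref{kap} with $\kappa=4n$.

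Let $\mathcal G_t$ be the set of $\hat g\in\mathcal G$ with $|h'_\tau-\hat g^\top\varphi'_{\tau-2}|\le2$ for all $\tau\le t$. It contains $g$. Apply
\[
u_t=-\min_{\hat g\in\mathcal G_t}\hat g^\top\varphi'_t\in[-2n,2n].
\]
With $\hat g$ a minimizer, put $\ell_t\triangleq(g-\hat g)^\top\varphi'_t\in[0,4n]$. Then $|\Delta_t-\ell_t|\le3$, so $x_{t+1}^{(2)}\ge-4$.

Partition $[-4\sqrt n,4\sqrt n]^d$ into $(8n)^d$ cells of diameter at most $1$. If $\varphi'_t$ shares a cell with $\varphi'_\tau$ for some $\tau\le t-2$, then
\[
\ell_t\le|(g-\hat g)^\top\varphi'_\tau|+\|g-\hat g\|_2\le5.
\]
This covers all but at most two visits to each cell. Since also $|\Delta_{-1}|\le1$, \eqref{stock} gives
\[
-3T\le\chi_t\le8T+8n(8n)^d\le9T.
\]
Finally, $\|x_t\|_\infty\le n(9T+2n+1)\le10nT$.
\end{proof}

\subsection{Controllers of limited size}

For algebraic controllers we use two published facts. Let $k,W\ge2$.
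\begin{itemize}
\item[(F1)] Consider a formula in $k$ real variables with at most two quantifier blocks and at most $W$ polynomials of degree at most $W$. It is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $W^{k^C}$ \cite{bpr}.
\item[(F2)] Any $W$ polynomials of degree at most $W$ in $k$ variables realize at most $(CW^2)^k$ sign patterns (Warren's bound, in the form used for a similar count in \cite{gj}).
\end{itemize}

\begin{theo}\label{lower}
Let $n\ge5$ and $\alpha\ge1$. If a digital or algebraic controller of size $M$ tolerates $\sigma^\star/\alpha$ in the example \eqref{ex}, \eqref{box}, then
\[
\alpha^2\ln(M+n)\ge n/C.
\]
\end{theo}
\begin{proof}
We may assume $\alpha\le\sqrt n$. Put $\beta\triangleq1/\alpha$ and take $v=0$. Every sequence $\omega$ that vanishes for $t<n$ and is bounded by $\beta$ is produced by the noise
\begin{equation}\label{real}
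w_t^{(i)}=\omega_{t+i}/n,
\end{equation}
which has level $\sigma^\star/\alpha$. The outputs and inputs depend on $w$ only through $\omega$. We may therefore construct $\omega$ step by step and define $w$ afterwards.

\emph{Step 1: test runs.} Take $g=0$, so that $h=\omega$. Set $h_t=0$ for $t<n$, and
\[
h_t=\tfrac\beta4(\xi_t+o_t),\quad\xi_t\in\{-1,1\},\quad t\ge n.
\]
For an algebraic controller, set $o_t=0$. For a digital controller, choose $o_t\in[0,1/d)$ so that $\chi_t\in\frac{\beta}{4d}\mathbb Z$. This rounding limits the information that can be stored in the plant.

Divide the times $t\ge n$ into blocks of length $2d$, starting at $t_j\triangleq n+2dj$. The signs in a block form a \emph{word}, and the last $d$ times of the block are \emph{late}. The run during block $j$ is determined by its word and by the \emph{configuration}
\[
(j,\ m_{t_j},\ \chi_{t_j-1},\ u_{t_j-1},\ u_{t_j-2}).
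\]
Given a threshold $\Gamma$, associate with each configuration the set $\mathcal E$ of words for which $u_t\ge\Gamma$ at every late time of that block.

\emph{Step 2: there are few sets $\mathcal E$.} We claim that, over all test runs and all $j<T$, fewer than $2^J$ different sets $\mathcal E$ occur. Here $J\le(M+n)^C$ is an integer independent of $\Gamma$.

In the digital case, there is one configuration with $j=0$. For $j\ge1$, the configuration is determined by $j$, $m_{t_j-2}$, $\chi_{t_j-2}$ and $\chi_{t_j-1}$. By \eqref{box} and the rounding, there are at most $T2^M(72dT\alpha+1)^2$ configurations in all. The claim follows since $\ln T=n\ln8n$.

In the algebraic case, fix $j$ and a word. The statement that this word belongs to $\mathcal E$ is an existential formula in the $M+3$ real entries of the configuration. It has $O(nM)$ variables and $O(n2^M)$ polynomials of degree at most $2^M$. Apply (F1) for each of the $2^{2d}$ words. The signs of the resulting polynomials determine $\mathcal E$, and by (F2) they take at most $2^{(M+n)^C}$ patterns. Summing over $j<T$ proves the claim.

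Now fix
\[
\Lambda\triangleq\sqrt{2d\ln(80n^2(J+1)^2)},\qquad\Gamma\triangleq\frac{\beta(d-1)}{32\Lambda}-4.
\]
Call $\mathcal E$ \emph{large} if it contains at least half of all words. A list of $J$ independent uniform words misses a given large set with probability at most $2^{-J}$. By the union bound, some list $\mathcal L$ of $J$ words meets every large $\mathcal E$ that occurs.

\emph{Step 3: after words from $\mathcal L$, the set $\mathcal E$ is large.} Fix a history in which blocks $0,\dots,j-1$ use words from $\mathcal L$. Draw the word of block $j$ uniformly. Write $\Xi_t\triangleq(\xi_t,\dots,\xi_{t-d+1})$, with $\xi_t=0$ for $t<n$. Call the word \emph{fresh} if, at every late time $t$ of block $j$,
\begin{equation}\label{fresh}
|\Xi_t^\top\Xi_\tau|\le\Lambda\quad\forall\tau<t,\qquad-\Xi_t/(8\Lambda)\in\mathcal G.
\end{equation}
However long the history is, the windows $\Xi_\tau$ with $\tau<t_j$ take at most $2d(J+1)^2$ values. Thus \eqref{fresh} amounts to at most
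\[
d\,[2d(J+1)^2+2d+16n]\le20n^2(J+1)^2
\]
inequalities. Each has the form $|\sum_{i=0}^{d-1}q_i\xi_{t-i}|\le\Lambda$, where $|q_i|\le1$ and $q_i$ depends only on signs before time $t-i$. All the signs $\xi_{t-i}$ belong to block $j$. By the Azuma--Hoeffding inequality, each inequality fails with probability at most $2\exp(-\Lambda^2/(2d))$. Hence at least half of all words are fresh.

It remains to show that fresh words belong to $\mathcal E$. Fix a fresh word and a late time $t$, and let $g'\triangleq-\Xi_t/(8\Lambda)\in\mathcal G$. Since $\|\varphi_\tau-\beta\Xi_\tau/4\|_1\le\beta/4$, \eqref{fresh} gives
\[
|g'^\top\varphi_\tau|\le\beta/16\quad\forall\tau<t,\qquad g'^\top\varphi_t\le-(\Gamma+4).
\]
Define $\omega'_\tau\triangleq h_\tau-g'^\top\varphi_{\tau-2}$ for $\tau\le t$, and $\omega'_\tau\triangleq0$ afterwards. This sequence vanishes for $\tau<n$ and is bounded by $\beta$, so \eqref{real} realizes it.

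By \eqref{stock}, the plant $g'$ driven by $\omega'$ reproduces the outputs and inputs of the test run up to and including time $t$. The controller must keep the constraints for this plant too. Since $\omega'_{t+2}=0$, its state satisfies
\[
-4\le x_{t+1}^{(2)}=u_t+g'^\top\varphi_t.
\]
Therefore $u_t\ge\Gamma$, as required.

\emph{Step 4: the surplus accumulates.} By Steps 2 and 3, we can successively choose a word in $\mathcal L\cap\mathcal E$ for each of the blocks $0,\dots,T-1$. Continue this test run arbitrarily. The constraint on $x^{(2)}$ gives $\Delta_t+5\ge0$ at all times. At the late times of the chosen blocks, $\Delta_t+5\ge\Gamma+4$.

Let $t^*$ be the last time of block $T-1$. At least half of the $T$ times ending at $t^*$ are late, and $\rho^T\ge1/4$. Thus \eqref{box} and \eqref{stock} give
\[
9T\ge\chi_{t^*+2}\ge-5T+\tfrac T8(\Gamma+4).
\]
It follows that $\Gamma+4\le112$, that is, $d-1\le3584\,\alpha\Lambda$. Since $d-1\ge n/5$ and $\Lambda^2\le Cn\ln(M+n)$, the theorem follows.
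\end{proof}

\begin{remark}
Theorem \ref{lower} covers conventional designs in exact arithmetic. Suppose a controller has polynomially many real states, and each step consists of polynomially many arithmetic operations, comparisons and uniquely solvable quadratic programs of polynomial dimensions. The step is described by a formula with two quantifier blocks, so by (F1) the controller is algebraic of polynomial size. Projected RLS combined with tube MPC is of this kind when the horizon and the numbers of vertices and facets are polynomial in $n$.
\end{remark}

\begin{coro}\label{trade}
Consider any family of problems satisfying Assumptions \ref{A1} and \ref{A2} in which $\nu\bar a$ is bounded, and $\kappa$ and $\ln[H(1+\bar b)/(\nu\sigma^\star)]$ grow at most polynomially in $n$. The examples above form such a family. As $n\to\infty$:

(a) Least squares achieves the loss $O(\sqrt{n\ln n})$ with polynomial size. In the examples, every controller of polynomial size has loss $\Omega(\sqrt{n/\ln n})$.

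(b) For fixed $\gamma\in(0,1/2)$, the loss $n^{1/2-\gamma}$ is achieved with $\ln M=O(n^{2\gamma}\ln n)$. In the examples, it requires $\ln M=\Omega(n^{2\gamma})$.
\end{coro}
\begin{proof}
In the examples, $\bar a,\bar b\le1$, $\nu=1$, $\kappa=4n$ and $\ln(H/\sigma^\star)=O(n\ln n)$. The upper bounds follow from Theorem \ref{upper}, with $r=1$ in (a) and $r$ of the order of a sufficiently large multiple of $n^{2\gamma}$ in (b). The lower bounds follow from Theorem \ref{lower}.
\end{proof}

\section{Conclusion}

For constrained SISO plants in observable canonical form, the state of a least squares observer suffices to keep the constraints whenever any causal controller can keep them at a positive noise level. The price is a reduction of the tolerated noise. Under the scaling of Corollary \ref{trade}, its worst-case size is $\sqrt n$ up to logarithmic factors, and improving the exponent requires superpolynomial memory. Several questions remain open. These include the logarithmic gaps, the necessity of the factor $1+\nu\bar a$, the multivariable case, and the identification of plant classes for which the exponentially large COCP can be replaced by a convex program with a comparable guarantee.

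\end{document}
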